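\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of the Classification of Binary Asymmetric Channels under Maximum Likelihood Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two binary asymmetric channels are $n$-equivalent if they lead to the same maximum likelihood decisions, ties included, for all codes of length $n$. For $n\geq 2$ and crossover probabilities with $0\leq p\leq q$, $p+q<1$ and $q>0$, Qureshi, Costa, Rodrigues and Firer determined the equivalence classes, their stability and their number. We give a short, self-contained proof of their whole theorem. For $p>0$, a known expression for the log-likelihood shows that two codewords of different weights are ranked by comparing one channel parameter with a fraction whose denominator is the difference of the weights. The classes can then be read off from the Farey sequence of order $n$. The case $p=0$ is checked directly.
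\end{abstract}

\section{Introduction}

The memoryless binary asymmetric channel $BAC(p,q)$ turns a $0$ into a $1$ with probability $p$, and a $1$ into a $0$ with probability $q$. Its parameters will range over the triangle
$$\T=\{(p,q): 0\leq p\leq q,\ p+q<1,\ q>0\}.$$
The sides $p=0$ and $p=q$ consist of the $Z$-channels and the binary symmetric channels. The noiseless channel $(0,0)$ is left out, as it is in \cite[Sections II and IV]{QCRF}.

Maximum likelihood decoding (MLD) on these channels has been studied in connection with neural codes \cite{CIMRW,CR} and with matched metrics \cite{FW,Q}. Firer and Walker \cite{FW} observed that for $0<p<q$ there is one decoding rule at length $2$ and there are two generic rules at length $3$. Qureshi, Costa, Rodrigues and Firer \cite[Theorem 2]{QCRF} found all the rules at every length $n\geq 2$. Their proof, the only one we know of, rests on six lemmas. It locates the unstable points through polynomial identities and shows that a matrix of ranks is locally constant away from them. It then uses a derivative estimate and paths along level curves to pass from local to global constancy.

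In this note we prove the same theorem from two observations.
\begin{enumerate}
\item For $p>0$, MLD of a received word $x$ maximizes $x\cdot y-\theta\, w(y)$ over the codewords $y$, where $w$ is the Hamming weight and $\theta\in(0,1/2]$ depends on the channel. A comparison of two codewords is thus the sign of $m-k\theta$, with $m$ an integer and $k$ a difference of weights. Since $|k|\leq n$, the thresholds for $\theta$ are Farey fractions of order $n$.
\item The function that describes the classes is $\ln(1+\delta/q)/\ln(1+\delta/p)$, where $\delta=1-p-q$. In this form it is visibly monotone when $\delta$ is fixed, and this settles which classes are stable.
\end{enumerate}
The argument uses no differentiation, and it does not need the regions or the level curves to be connected.

The decoding formula in the first observation is not new. It is given, for $p,q<1/2$, by Curto, Itskov, Morrison, Roth and Walker \cite[Section 3.4]{CIMRW}. Related expressions in terms of two counts of coordinates appear in \cite[Eq.~(4)]{Q} and in the discrepancy of Cotardo and Ravagnani \cite[Theorem 2.5]{CR}, who also cover the $Z$-channel. These papers do not derive the classification. From \cite{QCRF} we take the use of two-word codes as tests, the segments on which $p+q$ is constant, and the totient count. Our contribution is to obtain the classification directly from the decoding formula, with the weight difference as denominator, and to get the monotonicity without calculus. Everything needed for the theorem is proved below.

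Section \ref{SecEq} recalls the equivalence relation. Section \ref{SecMain} contains two lemmas and the proof of the theorem. Section \ref{SecRem} records two by-products of the argument.

\section{$n$-equivalence and decision criteria}\label{SecEq}

For $x,y\in\{0,1\}^n$, let $\Pr_W(x|y)=\prod_i\Pr_W(x_i|y_i)$ be the probability that the channel $W$ outputs $x$ on input $y$. We drop $W$ when it is understood. We write $w(y)=\sum_i y_i$ and $x\cdot y=\sum_i x_iy_i$, with both sums taken in $\mathbb{Z}$. The function $\sgn$ takes the values $-1$, $0$ and $1$. The next two definitions are those of \cite{QCRF}.

\begin{definition}
Channels $W$ and $W'$ are \emph{$n$-equivalent} if, for each nonempty code $C\subseteq\{0,1\}^n$ and each $x\in\{0,1\}^n$, the functions $\Pr_W(x|\cdot)$ and $\Pr_{W'}(x|\cdot)$ have the same set of maximizers in $C$.
\end{definition}

\begin{definition}
Identify $(p,q)\in\T$ with $BAC(p,q)$. The classes of $n$-equivalence in $\T$ are the \emph{decision criteria of order $n$}. A criterion is \emph{stable} if it is open in $\T$, and \emph{unstable} if its interior in $\T$ is empty.
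\end{definition}

It is enough to compare codewords two at a time. This standard fact \cite[Proposition 1]{QCRF} has a two-line proof, which is given in the Appendix.

\begin{proposition}\label{PropPairs}
The channels $W$ and $W'$ are $n$-equivalent if and only if, for all $x,y,z\in\{0,1\}^n$, the sign of $\Pr(x|y)-\Pr(x|z)$ is the same for both.
\end{proposition}

\section{Finding the decision criteria of order $n$}\label{SecMain}

\begin{definition}
For $(p,q)\in\T$ with $p>0$, put
$$\alpha=\ln\frac{1-q}{p},\qquad \beta=\ln\frac{1-p}{q},\qquad S(p,q)=\frac{\beta}{\alpha},$$
and put $S(0,q)=0$. This is the \emph{BAC-function} of \cite{QCRF}. We also set $\theta=S/(1+S)$.
\end{definition}

\begin{lemma}\label{LemS}
The function $S$ is continuous on $\T$. On each segment $\{(p,q)\in\T:p+q=\tau\}$, $0<\tau<1$, it increases strictly from $0$ to $1$ as $p$ goes from $0$ to $\tau/2$.
\end{lemma}

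\begin{proof}
Let $\delta=1-p-q>0$. For $p>0$ we have
$$S(p,q)=\frac{\beta}{\alpha}=\frac{\ln(1+\delta/q)}{\ln(1+\delta/p)}.$$
The numerator is positive and continuous on all of $\T$. The denominator is positive and continuous for $p>0$, and tends to $+\infty$ at each point of $\T$ with $p=0$. Hence $S$ is continuous. Along a segment, $\delta$ is constant and $q$ falls as $p$ rises. So the numerator increases and the denominator decreases, until they meet at $p=q$.
\end{proof}

In particular $\theta\in[0,1/2]$, and $\theta=0$ exactly when $p=0$.

\begin{lemma}\label{LemSign}
Let $(p,q)\in\T$ with $p>0$, and let $x,y,z\in\{0,1\}^n$. Put $m=x\cdot y-x\cdot z$ and $k=w(y)-w(z)$. Then
$$\sgn\big(\Pr(x|y)-\Pr(x|z)\big)=\sgn(m-k\theta).$$
\end{lemma}

\begin{proof}
Changing a transmitted bit from $0$ to $1$ multiplies the likelihood by $e^{\alpha}$ if the received bit is $1$, and by $e^{-\beta}$ if it is $0$. Since $\theta=\beta/(\alpha+\beta)$,
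$$\ln\frac{\Pr(x|y)}{\Pr(x|0^n)}=\alpha\,(x\cdot y)-\beta\,\big(w(y)-x\cdot y\big)=(\alpha+\beta)\big(x\cdot y-\theta\,w(y)\big).$$
Subtract the same identity for $z$, and use $\alpha+\beta>0$.
\end{proof}

We can now prove the classification. As usual, $\varphi$ is Euler's totient function.

\begin{theorem}[{\cite[Theorem 2]{QCRF}}]\label{Main}
Let $n\geq2$, and let $\D_n=\{0=r_0<r_1<\dots<r_{t_n}=1\}$ be the set of reduced fractions $a/b\in[0,1]$ with $a+b\leq n$. Then
$$t_n=1+\frac12\sum_{k=3}^n\varphi(k).$$
The decision criteria of order $n$ are exactly the $t_n$ regions
$$R_n(r_i)=\{(p,q)\in\T:r_i<S(p,q)<r_{i+1}\},\qquad 0\leq i<t_n,$$
which are stable, and the $t_n+1$ level curves $\gamma_i=S^{-1}(r_i)$, $0\leq i\leq t_n$, which are unstable.
\end{theorem}

\begin{proof}
Let $\F_n$ be the set of fractions $m/k\in[0,1/2]$ with $1\leq k\leq n$, that is, the lower half of the Farey sequence of order $n$. The increasing bijection $r\mapsto r/(1+r)$ from $[0,1]$ to $[0,1/2]$ takes $S$ to $\theta$. It takes a reduced fraction $a/b$ to the reduced fraction $a/(a+b)$, and so maps $\D_n$ onto $\F_n$. Hence two points $(p,q)$ and $(p',q')$, with parameters $\theta$ and $\theta'$, lie in the same one of the listed sets if and only if
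\begin{equation}\label{Cell}
\sgn(f-\theta)=\sgn(f-\theta')\quad\text{for all } f\in\F_n.
\end{equation}
Using Proposition \ref{PropPairs}, we show that (\ref{Cell}) holds if and only if the two channels are $n$-equivalent.

\emph{The case $p,p'>0$.} Assume (\ref{Cell}), and take $x,y,z,m,k$ as in Lemma \ref{LemSign}. Exchanging $y$ and $z$ if necessary, we have $0\leq k\leq n$. If $k=0$, then $m-k\theta=m-k\theta'$. If $k>0$, then $m/k$ lies in $\F_n$ or outside $[0,1/2]$, and either way $\sgn(m/k-\theta)=\sgn(m/k-\theta')$. So the channels are $n$-equivalent. Conversely, given $m/k\in\F_n$ with $1\leq k\leq n$, apply Lemma \ref{LemSign} to
$$x=1^m0^{n-m},\qquad y=1^k0^{n-k},\qquad z=0^n.$$
The resulting sign is $\sgn(m/k-\theta)$, so $n$-equivalence implies (\ref{Cell}).

\emph{The case $p=0$} (the case $p'=0$ is symmetric). Since $\theta=0\in\F_n$, condition (\ref{Cell}) says that $p'=0$. On a $Z$-channel, $\Pr(x|y)$ equals $(1-q)^{w(x)}q^{w(y)-w(x)}$ if $x_i\leq y_i$ for all $i$, and $0$ otherwise. For fixed $x$, the order of these numbers does not depend on $q\in(0,1)$, so all $Z$-channels are $n$-equivalent. No other channel is $n$-equivalent to them. Indeed, as $n\geq2$, the difference
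$$\Pr(1^n|10^{n-1})-\Pr(1^n|0^n)=p^{n-1}(1-p-q)$$
vanishes on $\T$ exactly when $p=0$.

\emph{Stability.} By Lemma \ref{LemS}, $S$ is continuous and onto $[0,1]$. Thus all the listed sets are nonempty, and each $R_n(r_i)$ is open. Each $\gamma_i$ meets each segment $p+q=\tau$ in only one point, so its interior is empty.

\emph{The count.} The set $\F_n$ contains $0$ and $1/2$. For $3\leq k\leq n$, the map $f\mapsto1-f$ pairs off the $\varphi(k)$ reduced fractions in $(0,1)$ with denominator $k$, so half of them lie in $\F_n$. Therefore $t_n+1=|\F_n|=2+\frac12\sum_{k=3}^n\varphi(k)$.
\end{proof}

\begin{example}
For $n=5$ we have $\F_5=\{0,\frac15,\frac14,\frac13,\frac25,\frac12\}$, which corresponds to $\D_5=\{0,\frac14,\frac13,\frac12,\frac23,1\}$. There are five stable and six unstable criteria. The channel $BAC(\frac17,\frac37)$ has $\alpha=\ln4$ and $\beta=\ln2$, so $\theta=\frac13$ and its criterion is unstable. The words used in the proof exhibit the tie: the received word $10000$ is equally likely under $11100$ and $00000$.
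\end{example}

\section{Further remarks}\label{SecRem}

\subsection{Codes with a small range of weights}

In passing from (\ref{Cell}) to equivalence, the length was used only to bound a difference of weights. The proof therefore also applies to longer codes.

\begin{corollary}
Let $d\geq2$. Two channels in $\T$ are $d$-equivalent if and only if they give the same maximum likelihood decisions on every code, of any length, whose codeword weights differ pairwise by at most $d$.
\end{corollary}

\begin{proof}
Every code of length $d$ is such a code, which gives one direction. For the other, let the channels be $d$-equivalent. If $p=p'=0$, they are equivalent at every length. Otherwise $p,p'>0$ and (\ref{Cell}) holds for $\F_d$. The first case of the proof of Theorem \ref{Main}, with $0\leq k\leq d$, then shows that both channels rank any two codewords in the same way.
\end{proof}

\subsection{The shape of the criteria}

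Connectedness played no part in the proof, but it is easy to recover. By Lemma \ref{LemS}, the map $(p,q)\mapsto(p+q,S(p,q))$ is a continuous bijection from $\T$ to $(0,1)\times[0,1]$. The preimage of each rectangle $[\varepsilon,1-\varepsilon]\times[0,1]$, $0<\varepsilon<1/2$, is compact. So the inverse is continuous on each such rectangle, and hence everywhere. In these coordinates, $\gamma_i$ is the segment $(0,1)\times\{r_i\}$ and $R_n(r_i)$ is the open rectangle $(0,1)\times(r_i,r_{i+1})$.

\section*{Appendix}

\noindent{\sf Proof of Proposition \ref{PropPairs}.}
The signs of the differences $\Pr(x|y)-\Pr(x|z)$ determine the maximizers of $\Pr(x|\cdot)$ in every code. Conversely, each such sign is determined by the set of maximizers in the code $\{y,z\}$. \hfill$\square$

\end{document}
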